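# Nearly Memory Optimal Estimation Of All Wasserstein Costs Using Hashed Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small an additive summary of a sample on $[0,1]^d$ can be if it must return the Euclidean transport cost $W_v^v$ to every target distribution on the cube. We construct a multiresolution histogram that is hashed at random, independently of the data. Fix $d$ and $v\ge1$. Up to logarithmic factors, $m$ counters give expected error $m^{-\min(v,2)/d}$ for every input distribution, uniformly over targets, and no summary with $m$ bits does better in the worst case.

For $W_2^2$ and $d\le3$, about $n^{d/4}$ bits therefore retain the minimax rate $n^{-1/2}$ of $n$ observations. No smoothness is assumed, and the summary supports insertions, deletions and merging. To guarantee this accuracy for all input distributions, fixed bins need order $n^{d/2}$ counters and nonrandom additive summaries need at least order $n^{d/3}$. In the same regime, our summary reproduces the Dirichlet process posterior of all these costs to within $o(n^{-1/2})$. Decoding takes polynomial time and workspace.

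## 1 Introduction

For probability measures $P,Q$ on $I=[0,1]^d$ and $1\le v<\infty$, the Wasserstein distance $W_v$ is the $v$-th root of the transport cost
$$W_v^v(P,Q)=\inf_{\pi}\int|x-y|^v\,d\pi(x,y).$$
Here $\pi$ ranges over couplings of $P$ and $Q$, and $|\cdot|$ is the Euclidean norm. Minimum Wasserstein distance estimation and approximate Bayesian computation (Bernton et al., 2019a,b) compare one data set with many targets $Q$, usually chosen after the data have been read. When the data are too large to keep, these comparisons must be made from a summary.

Jacobs, Patel, Bhattacharya and Pati (2023) showed that, for $d<2v$, a histogram with about $n^{d/(2v)}$ bins estimates the law of $n$ observations at the minimax rate in $W_v$. They ask how this histogram compares with other methods for estimating the distance to a second distribution, which is the quantity both applications use. A natural loss for that task is
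$$D_v(P,P')=\sup_Q\big|W_v^v(P,Q)-W_v^v(P',Q)\big|,$$
where $Q$ ranges over all probability measures on $I$. Taking $Q=P$ shows that $D_v\ge W_v^v$.

Under this stronger loss, binning is costly. For $v=2$ and $d\le3$ the full sample has error of order $n^{-1/2}$. A grid with $n^{d/4}$ bins has worst case error of order $n^{-1/4}$, since a point mass can cross a bin without changing any count.

Histograms nevertheless have a property worth keeping. They are *additive*: the stored vector is $\sum_i\Phi(Y_i)$ for a map $\Phi$ chosen before the data are seen. Such summaries can be updated and merged without accumulating error.

In this paper we show that an additive summary can keep the accuracy of the full sample while using, up to logarithmic factors, the least memory of any summary. The table gives the size needed for accuracy $\epsilon$ in $D_2$ at every input distribution, for $d\le3$ and ignoring logarithms.

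| Summary | Size | $d=2,\ \epsilon=n^{-1/2}$ | $d=3,\ \epsilon=n^{-1/2}$ |
|---|---|---|---|
| Fixed bins (Theorem 3) | $\epsilon^{-d}$ | $n$ | $n^{3/2}$ |
| Uniform subsample | $\epsilon^{-2}$ | $n$ | $n$ |
| Best nonrandom additive summary (Theorem 3) | $\epsilon^{-2d/3}$ | $n^{2/3}$ | $n$ |
| **Hashed histogram (Theorem 1)** | $\epsilon^{-d/2}$ | $n^{1/2}$ | $n^{3/4}$ |
| Lower bound in bits for any summary (Theorem 2) | $\epsilon^{-d/2}$ | $n^{1/2}$ | $n^{3/4}$ |

At each fine resolution, the summary measures the heavy bins and samples the light ones. The resulting errors behave like independent signs attached to about $m$ distinct bins. The main step is to show that no convex function correlates well with such signs. In dimension three this requires an entropy bound for the parts of a convex function that bend sharply.

Section 1.1 reviews earlier work and Section 2 fixes notation. Section 3 gives the construction and the theorems, Section 4 gives applications, and Section 5 concludes. The proofs are in the Appendix.

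### 1.1 Prior work

Chizat et al. (2020), Manole and Niles-Weed (2024) and Hundrieser et al. (2024) obtain rates for empirical transport costs from the entropy of the dual potentials. We use their reduction to convex functions. For $v=2$ their bounds give a subsample of size $m$ error $m^{-1/2}$ when $d\le3$, and $m^{-2/d}$ up to a logarithm when $d\ge4$. Our gain over subsampling is therefore in low dimension.

The closest statistical work is Jacobs and Phillips (2026). They prove that a grid of width $h$ changes $W_2^2$ by $O(h^{1+\alpha})$ when both measures have $\alpha$-Hölder densities bounded above and below, and by $O(h)$ in general. Kokot and Luedtke (2025) construct small data dependent coresets for the entropically regularized problem.

Additive summaries are also called linear sketches. Indyk and Price (2011) sketch the dyadic histograms of a planar measure to recover it in $W_1$, and our construction follows their multiresolution design. Andoni et al. (2020) summarize hinge losses in low dimension. For $d=1$ these losses generate all convex functions, and the size $\epsilon^{-1/2}$ appears in their work. The nonrandom exponent $2/3$ for $d=1$ appears in Gopalan et al. (2024), and our lower bound for nonrandom summaries is a version of the width bound for ridge functions in Siegel and Xu (2024). We know of no earlier additive summary that attains the exponent $d/2$ for arbitrary measures when $d=2$ or $3$.

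Our counters combine the Count-Min sketch (Cormode and Muthukrishnan, 2005), CountSketch (Charikar et al., 2004) and precision sampling (Andoni et al., 2011). The aim of making the sampling bias polynomially small comes from Jayaram and Woodruff (2021). The geometric argument adapts the use of polar volumes in Arya, da Fonseca and Mount (2012), together with a count of nearly singular cubes similar to that of Carlier et al. (2024).

## 2 Notation and definitions

Let $\mathcal P_d$ be the Borel probability measures on $I$, and write $Pf=\int f\,dP$. The empirical measure of $Y_1,\dots,Y_n$ is $\hat P_n$. Put $[k]=\{1,\dots,k\}$ and
$$s=\min(v,2).$$
Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ and $v$ unless stated otherwise. The covering number of a class $\mathcal F$ at radius $t$ in the supremum norm is $\mathcal N(\mathcal F,t)$. Functions are compared on $I$ unless another set is named.

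Let $\mathcal C$ be the class of convex $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and all subgradients in $[-1,1]^d$. Every convex Lipschitz function on $I$ is, up to an additive constant, the restriction of a multiple of a member of $\mathcal C$. Let $\mathcal F_v$ be the class of functions $f(x)=\min_{y\in I}\{|x-y|^v-g(y)\}$ with $g$ continuous and $f(0)=0$. These are uniformly Lipschitz on $I$. Define
$$\Delta(P,P')=\sup_{f\in\mathcal C}|Pf-P'f|,\qquad \Delta_v(P,P')=\sup_{f\in\mathcal F_v}|Pf-P'f|.$$
The first is an analogue of the convex-dual distance of Abdallah and Mérigot (2015).

For a finite set $G$ and a bounded set $\mathcal A\subset\mathbb R^G$, define
$$\mathcal R_m(\mathcal A)=\max_{S\subseteq G,\ |S|\le m}\ \mathbb E\sup_{a\in\mathcal A}\Big|\sum_{z\in S}\zeta_z\,a(z)\Big|,$$
where the $\zeta_z$ are independent uniform signs. It matters that the points of $S$ are distinct.

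## 3 $d$-dimensional hashed histogram

### 3.1 Setup

Let $m=2^{dj_0}$ for an integer $j_0\ge1$. Put $J=2j_0$ and $L=20\log_2m$.

**Histograms.** For $j\le J$ let $G_j=2^{-j}\mathbb Z^d\cap I$, so that $|G_j|\le m^3$. Let $P^\circ$ be the image of $P$ under rounding down to $G_J$. For $z\in G_j$ put
$$\phi_{j,z}(x)=\prod_{i=1}^d\big(1-2^j|x_i-z_i|\big)_+,\qquad p_j(z)=P^\circ\phi_{j,z}.$$
The probability vector $p_j$ is the linearly binned histogram at resolution $j$.

Let $\mathcal I_jf=\sum_{z\in G_j}f(z)\phi_{j,z}$, and define the *surplus* of $f$ by
$$a_j(f)(z)=f(z)-\mathcal I_{j-1}f(z),\qquad z\in G_j.$$
We have $\mathcal I_j\mathcal I_{j-1}=\mathcal I_{j-1}$ on $I$, and $\mathcal I_Jf=f$ on $G_J$. Hence
$$P^\circ f=\sum_{z\in G_{j_0}}f(z)p_{j_0}(z)+\sum_{j=j_0+1}^J\langle a_j(f),p_j\rangle. \tag{3.1}$$

**Counters.** The vector $p_{j_0}$ is stored in full. Fix a level $j_0<j\le J$ and write $G=G_j$, $p=p_j$. For $z\in G$, $l\in[L]$ and $k\in[m]$, draw the following variables, all independently:

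- buckets $\eta_l(z)$ and $\eta'_l(z)$, uniform on $[4m]$;
- uniform signs $\xi_l(z)$ and $\omega_{k,l}(z)$;
- $U_k(z)$, uniform on $\{i2^{-L}:i\in[2^L]\}$.

Set $\theta_k(z)=\lfloor1/U_k(z)\rfloor\,\mathbb I(U_k(z)\le1/m)$. For $i\in[4m]$, $l\in[L]$ and $k\in[m]$, store
$$A_{l,i}=\sum_{\eta_l(z)=i}p(z),\qquad A'_{l,i}=\sum_{\eta'_l(z)=i}\xi_l(z)p(z),\qquad V_{k,l}=\sum_z\theta_k(z)\omega_{k,l}(z)p(z).$$
Every stored number is linear in $P$. Together they form a vector $P\Phi$, which we call the *hashed histogram*.

**Decoding one level.** We form an estimate $\hat p$ of $p$ in three steps.

1. Let $H=\{z:A_{l,\eta_l(z)}\ge1/m\text{ for all }l\}$.
2. For $z\in H$, take the first $l$ for which no other member of $H$ has the same value of $\eta_l'$. Set $\hat p(z)=\xi_l(z)A'_{l,\eta'_l(z)}$.
3. For each $k$, set $Z_k=z$ if $z$ is the unique index with $\omega_{k,l}(z)V_{k,l}\ge1$ for all $l$. If there is no such index, leave $Z_k$ undefined. For $z\notin H$ set
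$$\hat p(z)=\frac{\#\{k:Z_k=z\}}{m\hat\beta},\qquad \hat\beta=\max\Big\{\frac1{L+1},\frac1m\sum_k\kappa(V_k)\Big\},\qquad \kappa(V)=\frac1{1+\max_l(-V_l)_+}.$$

If $|H|>2m$, or if step 2 finds no suitable $l$ for some $z$, the level *fails* and we set $\hat p=0$.

**The estimator.** Let $\hat\Lambda f$ be the right side of (3.1) with $\hat p_j$ in place of $p_j$ for $j>j_0$. Define $\tilde P$ to be a probability measure on $G_J$ that minimizes $\sup_{f\in\mathcal C}|\tilde Pf-\hat\Lambda f|$, with ties broken by a fixed rule. When $P=\hat P_n$ we write $\tilde P_n$.

The restrictions of $\mathcal C$ to $G_J$ are described by $f(0)=0$ and the linear inequalities $f(z')\ge f(z)+y_z\cdot(z'-z)$ with $y_z\in[-1,1]^d$. By duality, $\tilde P$ solves a linear program of size polynomial in $m$.

### 3.2 Analysis

The main theorem makes no assumption on $P$.

**Theorem 1.** *The hashed histogram has $O(m\log^2m)$ counters. For every $P\in\mathcal P_d$ and $v\ge1$,*
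$$\mathbb E\,\Delta(\tilde P,P)\lesssim m^{-2/d}\log^5m,\qquad \mathbb E\,D_v(\tilde P,P)\lesssim m^{-s/d}\log^5m,$$
*where the expectation is over $\Phi$.*

*If $P$ is the empirical measure of at most $n$ points, each counter occupies $O(\log(mn))$ bits. In that case the same error bounds hold with $\Phi$ generated from a random seed of $O(m\log^3m\,\log(mn))$ bits.*

The second theorem gives the statistical rate and shows that the memory is nearly optimal. Put
$$r_n=\begin{cases}n^{-1/2}&d<2s,\\ n^{-1/2}\log n&d=2s,\\ n^{-s/d}&d>2s.\end{cases}$$

**Theorem 2.** *Let $n\ge2$ and let $Y_1,\dots,Y_n\overset{iid}\sim P_0$, independently of $\Phi$.*

*(a) We have $\sup_{P_0\in\mathcal P_d}\mathbb E\,D_v(\tilde P_n,P_0)\lesssim r_n+m^{-s/d}\log^5m$.*

*(b) Let $\check P\in\mathcal P_d$ be any estimator computed from a summary of the sample with $B\ge1$ bits. The summary and the estimator may share unlimited randomness independent of the sample. Then*
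$$\sup_{P_0\in\mathcal P_d}\mathbb E\,D_v(\check P,P_0)\gtrsim n^{-1/2}+\min(n,B)^{-s/d}.$$

The third theorem shows that an additive summary must be random to achieve Theorem 1. For a bounded Borel map $\Psi:I\to\mathbb R^N$, let
$$e(\Psi)=\sup\{D_2(P,P'):P,P'\in\mathcal P_d,\ P\Psi=P'\Psi\}.$$
The best decoder from $P\Psi$ has worst case error between $e(\Psi)/2$ and $e(\Psi)$.

**Theorem 3.** *(a) Suppose $\Psi$ records the masses of the $K$ bins of a fixed partition of $I$, together with $r\ge0$ further integrals over each bin. Then $e(\Psi)\gtrsim K^{-1/d}/(r+1)^2$.*

*(b) Every $\Psi$ satisfies $e(\Psi)\gtrsim N^{-3/(2d)}$. For $d\le3$ and $N\ge2$, some $\Psi$ satisfies $e(\Psi)\lesssim N^{-3/(2d)}\log^3N$.*

The last theorem concerns uncertainty. A Dirichlet process prior with finite base measure $\alpha$ on $I$ has posterior $\Pi_n=\mathrm{DP}(\alpha+n\hat P_n)$. From the summary we can form its approximation $\tilde\Pi_n=\mathrm{DP}(\alpha+n\tilde P_n)$.

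**Theorem 4.** *In the setting of Theorem 2, let $d<2s$, fix $\alpha$, and take $m\asymp n^{d/(2s)}\log^{6d}n$. Given the data and $\Phi$, draws $P\sim\Pi_n$ and $P'\sim\tilde\Pi_n$ can be coupled so that, uniformly in $P_0$,*
$$\mathbb E\,D_v(P,P')=o(n^{-1/2}).$$
*Moreover, for every $M_n\to\infty$,*
$$\sup_{P_0}\mathbb E\,\tilde\Pi_n\big(P':D_v(P',P_0)\ge M_nn^{-1/2}\big)\to0.$$

The proofs use three tools. The first relates transport costs to convex functions and is essentially known.

**Result 3.1 (Reduction to convex functions).**

1. *$D_v\le\Delta_v\lesssim\Delta^{s/2}$.*
2. *$\log\mathcal N(\mathcal F_v,t)\lesssim t^{-d/s}$ for $0<t\le1$.*
3. *$\Delta\le3D_2$.*
4. *$D_v\ge W_1^v$. If $P$ is supported in $[1/4,3/4]^d$, then also $D_v(P,P')\gtrsim W_1^s(P,P')$.*

The second controls the decoder at one level and uses no geometry.

**Result 3.2 (Recovery of one histogram).** *Let $p$ be a probability vector on $G$, and let $\Omega$ be the event that the level does not fail. Then $\mathbb P(\Omega^c)\le m^{-16}$, and for every bounded $\mathcal A\subset\mathbb R^G$,*
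$$\mathbb E\Big[\mathbb I_\Omega\sup_{a\in\mathcal A}|\langle a,\hat p-p\rangle|\Big]\lesssim\frac{\mathcal R_m(\mathcal A)}{m}\log^2m.$$

The third is the geometric step. Write $\mathcal A_j=\{a_j(f):f\in\mathcal C\}$.

**Result 3.3 (Surpluses against random signs).** *For $j_0<j\le J$,*
$$\mathcal R_m(\mathcal A_j)\lesssim m^{1-2/d}\log^2m.$$

### 3.3 Discussion of main results

#### 3.3.1 Minimax theory

For $d<2s$, Theorems 1 and 2 show that $n^{d/(2s)}$ bits are necessary and, up to logarithms, sufficient for the rate $n^{-1/2}$ in $D_v$.

When $v\le2$, this is the exponent that Jacobs et al. (2023) use to estimate $P_0$ in $W_v$. So a logarithmic increase in their budget suffices to estimate every transport cost at the parametric rate. When $v>2$ the two tasks separate, because $D_v$ requires $n^{d/4}$ bits, which is polynomially more than $n^{d/(2v)}$.

The lower bound concerns simultaneous accuracy over all targets. We make no optimality claim for a single prescribed $Q$.

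#### 3.3.2 Memory efficiency

The random tables of Section 3.1 are larger than the counters. The last part of Theorem 1 replaces them by a seed whose size is within a logarithmic factor of that of the counters.

The memory bounds describe what is kept while reading, storing or transmitting the data. The linear program used for decoding has polynomial size and may need more workspace. We have not optimized the logarithmic factors, and we make no claim about performance at moderate sample sizes.

## 4 Applications to memory efficient inference

In this section $d<2s$, and $m$ is chosen as in Theorem 4.

### 4.1 Batch inference

Suppose the data are divided among several sites that share the seed. Each site sends the sum of $\Phi$ over its own observations. Adding the messages gives exactly $n\hat P_n\Phi$, so the error does not depend on the number of sites or on how the data were divided.

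### 4.2 Streaming inference

An observation $Y$ is inserted by adding $\Phi(Y)$ and deleted by subtracting it. With fully random tables, either operation changes $O(\log^2m)$ counters on average. Theorem 1 applies to the observations that remain, provided the updates do not depend on $\Phi$.

If there are no deletions, the stream length need not be known. Cut the stream into blocks of lengths $2,4,8,\dots$ and choose $m$ for each block from its length. At time $n$, mix the decoded measures in proportion to the numbers of observations in the blocks. The expected $\Delta_v$ distance to $\hat P_n$ is at most
$$\frac Cn\sum_{2^k\le2n}2^k\,2^{-k/2}\lesssim n^{-1/2}.$$
The total memory is of the order of that for the last block.

### 4.3 Use in estimating Wasserstein distance

For two summarized samples of size $n$, from $P_0$ and $Q_0$,
$$|W_v^v(\tilde P_n,\tilde Q_n)-W_v^v(P_0,Q_0)|\le D_v(\tilde P_n,P_0)+D_v(\tilde Q_n,Q_0).$$
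The right side has expectation $O(n^{-1/2})$. The same rate follows for $W_v$ itself when $W_v(P_0,Q_0)$ is bounded away from zero.

Now let $\hat\vartheta$ minimize $W_v^v(\tilde P_n,Q_\vartheta)$ over a model in $\mathcal P_d$. Then
$$W_v^v(P_0,Q_{\hat\vartheta})-\inf_\vartheta W_v^v(P_0,Q_\vartheta)\le2D_v(\tilde P_n,P_0).$$
This holds for all models at once, including models chosen after the data have been discarded.

## 5 Conclusion

A hashed multiresolution histogram on the cube preserves all Euclidean transport costs with nearly the least memory possible, and it remains additive. For $W_2^2$ in dimensions up to three, it is polynomially smaller than fixed bins, uniform subsamples and nonrandom additive summaries of the same worst case accuracy. It remains open whether the logarithmic factors can be removed, and whether decoding can be done in time nearly linear in $m$.

# Appendix

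## A Proofs of Results 3.1, 3.2 and 3.3

### A.1 Result 3.1

**Parts 1 and 2.** Kantorovich duality gives $D_v\le\Delta_v$.

Fix $0<h\le1$. If $v<2$, replace $|x-y|^v$ in the definition of $f\in\mathcal F_v$ by $(|x-y|^2+h^2)^{v/2}$. This changes $f$ by at most $h^v$. If $v\ge2$, leave the cost unchanged. Call the resulting function $f_h$.

In both cases the cost has bounded gradient in $x$, and its Hessian is at most $Ch^{s-2}$ times the identity. Thus $Ch^{s-2}|x|^2-f_h$ is convex on $I$, with Lipschitz constant $O(h^{s-2})$. It follows that, uniformly on $I$,
$$f=h^{s-2}\big(C|x|^2-C'\tilde f\big)+O(h^s)\quad\text{for some }\tilde f\in\mathcal C. \tag{A.1}$$
Hence $\Delta_v\lesssim h^s+h^{s-2}\Delta$. Optimizing over $h$ proves part 1.

Bronshtein (1976) proved that $\log\mathcal N(\mathcal C,t)\lesssim t^{-d/2}$. Applying this with $t=h^2$ in (A.1) proves part 2.

**Part 3.** We follow an argument of Wiesel and Zhang (2023). Let
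$$M(P,Q)=\max_\pi\int x\cdot y\,d\pi=\tfrac12\big(P|x|^2+Q|y|^2-W_2^2(P,Q)\big).$$
Since $P|x|^2=W_2^2(P,\delta_0)$, we have $|M(P,Q)-M(P',Q)|\le D_2(P,P')$.

Let $g$ be convex and differentiable with $\nabla g\in I$, and let $Q$ be the image of $P'$ under $\nabla g$. Then $M(P',Q)\ge P'g+Qg^*$ and $M(P,Q)\le Pg+Qg^*$, where $g^*$ is the convex conjugate. Exchanging $P$ and $P'$ as well, we get $|Pg-P'g|\le D_2(P,P')$.

Apply this to $g=\sum_ix_i$ and to $g=(f+\sum_ix_i)/2$ for smooth $f\in\mathcal C$. This gives $|Pf-P'f|\le3D_2(P,P')$. Smooth functions are dense in $\mathcal C$.

**Part 4.** Taking $Q=P$ gives $D_v\ge W_v^v\ge W_1^v$. This also settles the second claim for $v\le2$.

For $v>2$ put $u=e_1/4$, and let $Q_\pm$ be the translates of $P$ by $\pm u$. Then $W_v^v(P,Q_\pm)=|u|^v$. By convexity of $t\mapsto t^{v/2}$,
$$|w\pm u|^v\ge|u|^v+\tfrac v2|u|^{v-2}\big(\pm2u\cdot w+|w|^2\big).$$
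Set $w=X-X'$ with $X\sim P$ and $X'\sim P'$. The mean of $w$ does not depend on the coupling, so the linear terms cancel when the two bounds are added. Therefore
$$W_v^v(P',Q_+)+W_v^v(P',Q_-)\ge2|u|^v+cW_2^2(P,P'),$$
and $D_v\gtrsim W_2^2\ge W_1^2$. ∎

### A.2 Result 3.2

Put $\rho=\mathcal R_m(\mathcal A)/m$. Recall that $2^{-L}=m^{-20}$ and $|G|\le m^3$.

**Step 1: failure is rare.** Every $z$ with $p(z)\ge1/m$ belongs to $H$.

Suppose $p(z)<1/(2m)$. For each $l$, the other mass in the bucket of $z$ has mean at most $1/(4m)$. Markov's inequality and independence over $l$ give $\mathbb P(z\in H)\le2^{-L}$. Hence $|H|\le2m$ except with probability $m^32^{-L}$.

Given such an $H$, each member collides with another under $\eta'_l$ with probability at most $1/2$, independently over $l$. So
$$\mathbb P(\Omega^c)\le(m^3+2m)2^{-L}\le m^{-16}.$$

**Step 2: indices in $H$.** On $\Omega$, let $l=l(z)$ be the index used for $z\in H$. Then
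$$\hat p(z)-p(z)=\xi_l(z)\,w_z,\qquad w_z=\sum_{z'\notin H:\ \eta'_l(z')=\eta'_l(z)}\xi_l(z')p(z').$$
Condition on all buckets and on the signs $\xi$ outside $H$. This fixes $\Omega$, the $l(z)$ and the $w_z$. The signs $\xi_{l(z)}(z)$ for $z\in H$ remain independent and uniform. Since $|H|\le2m$, the contraction principle gives the conditional bound
$$\mathbb E\sup_{a\in\mathcal A}\Big|\sum_{z\in H}a(z)\big(\hat p(z)-p(z)\big)\Big|\le2m\rho\max_{z\in H}|w_z|.$$

Given $H$, let $X$ be $m$ times the mass outside $H$ in a fixed $\eta'$ bucket. It is a sum of independent variables in $[0,1]$ with total mean at most $1/4$, so $\mathbb Ee^X\le C$. The maximum of $X$ over the $4mL$ buckets therefore has mean $O(\log m)$, and it bounds $m\max_z|w_z|$. Thus the indices in $H$ contribute $O(\rho\log m)$.

**Step 3: the law of a sample.** The pairs $(V_k,Z_k)$ are i.i.d. and independent of $H$, so we drop the index $k$. Put $q(z)=\mathbb P(Z=z)$ and $\beta=\mathbb E\kappa(V)$.

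We have $\mathbb E\theta(z)\le\sum_{i\le2^L}1/i\le L$ and $|V_l|\le\sum_z\theta(z)p(z)$. Jensen's inequality gives $\beta\ge1/(L+1)$. As $0\le\kappa\le1$, it follows that
$$\mathbb E|\hat\beta-\beta|\le m^{-1/2}. \tag{A.2}$$
We claim that
$$|q(z)-\beta p(z)|\le\frac{2p(z)}m+(|G|+2)2^{-L}\qquad\text{whenever }p(z)\le1/m. \tag{A.3}$$

Let $V^z$ be $V$ with the term of $z$ removed, and put $T_l=\omega_l(z)V_l^z$. The vector $T$ has the law of $V^z$ and is independent of $\theta(z)$. The index $z$ passes the test in decoding step 3 exactly when
$$\theta(z)p(z)\ge1+\max_l(-T_l).$$
Given all the $\theta$'s, the $T_l$ are independent and symmetric. They are therefore all positive with probability at most $2^{-L}$. Outside that event, the test reads $\theta(z)p(z)\ge1/\kappa(T)$.

For real $t\ge m$, the event $\theta(z)\ge t$ is the event $U(z)\le1/\lceil t\rceil$. Hence
$$\big|\mathbb P(\theta(z)\ge t)-1/t\big|\le\frac1{mt}+2^{-L}.$$
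Use this conditionally on $T$, with $t=1/(p(z)\kappa(T))\ge m$. It shows that the probability of passing is within $p(z)/m+2\cdot2^{-L}$ of $p(z)\,\mathbb E\kappa(V^z)$. The same bound is immediate if $p(z)=0$.

Next, $V^z=V$ unless $\theta(z)\ne0$, which has probability $1/m$. So $|\mathbb E\kappa(V^z)-\beta|\le1/m$. Finally, a second index can pass together with $z$ only if it has the same $L$ signs $\omega$. This has probability at most $|G|2^{-L}$, and (A.3) follows.

**Step 4: indices outside $H$.** Condition on $H$, and let $\hat q(z)=\#\{k:Z_k=z\}/m$. On $\Omega$, for $z\notin H$,
$$\hat p(z)-p(z)=\hat\beta^{-1}\Big[\big(\hat q(z)-q(z)\big)+\big(q(z)-\beta p(z)\big)+(\beta-\hat\beta)p(z)\Big].$$
Since $\hat\beta^{-1}\le L+1$, it suffices to bound the contribution of each term in the bracket by $O(\rho\log m)$.

For $a\in\mathcal A$, let $S$ index its $m$ largest coordinates in absolute value. Outside $H$ we have $p(z)\le1/m$, and the total mass is at most one. The Cauchy–Schwarz and Khintchine inequalities give
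$$\sum_{z\notin H}|a(z)|p(z)\le\frac1m\sum_{z\in S}|a(z)|\le m^{-1/2}\|a\|_{\ell_2(S)}\lesssim\sqrt m\,\rho.$$
Also $\|a\|_\infty\le m\rho$. By (A.3) and (A.2), the second and third terms each contribute $O(\rho)$.

By symmetrization, the first term contributes at most
$$\frac2m\,\mathbb E\sup_{a\in\mathcal A}\Big|\sum_{k:\,Z_k\in G\setminus H}\zeta_k\,a(Z_k)\Big|.$$
Let $\mu$ be the largest multiplicity of an index outside $H$ among the $Z_k$. The sum splits into $\mu$ sums, each over at most $m$ distinct indices. The last display is therefore at most $2\rho\,\mathbb E\mu$.

By (A.3), each multiplicity is binomial with bounded mean. There are at most $m^3$ of them, so $\mathbb E\mu\lesssim\log m$. ∎

### A.3 Result 3.3

Throughout, $h=2^{-j}$. For $f\in\mathcal C$ write
$$\mathsf d_uf(x)=f(x+u)+f(x-u)-2f(x)\ge0.$$
We use two elementary facts.

- Along any finite arithmetic progression with step $u$, the sum of $\mathsf d_uf$ telescopes and is at most $2\|u\|_1$.
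- By convexity, $\mathsf d_{tu}f(x)/t$ is nondecreasing in $t>0$.

**Lemma 1.** *Every $a\in\mathcal A_j$ satisfies $\|a\|_\infty\le dh$ and $\|a\|_1\lesssim h^{2-d}$.*

*Proof.* Let $\Sigma_z$ be the set of $\sigma\in\{-1,0,1\}^d$ that are nonzero exactly at the odd coordinates of $z/h$. Then $\mathcal I_{j-1}f(z)$ is the average of $f(z+h\sigma)$ over $\Sigma_z$. Thus
$$-a_j(f)(z)=\frac1{2|\Sigma_z|}\sum_{\sigma\in\Sigma_z}\mathsf d_{h\sigma}f(z), \tag{A.4}$$
which gives the first bound. For each $\sigma\ne0$, the grid $G_j$ splits into $O(h^{1-d})$ progressions with step $h\sigma$. Each contributes $O(h)$, which gives the second bound. ∎

The next lemma shows that convex functions have less entropy on a small union of cubes, however the cubes are arranged.

**Lemma 2.** *Let $0<b\le1/2$, and let $E\subseteq[-2,3]^d$ be a union of $K\ge1$ cubes of side $\sqrt b$. In the supremum norm on $E$, the class $\mathcal C$ has a cover of radius $Cb$ and logarithmic size at most*
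$$C\sqrt{Kb^{-d/2}}\,\log^2(1/b).$$

*Proof.* Fix $f\in\mathcal C$ and put $F=f+|x|^2/2$. For $x\in E$ define
$$\gamma_x(y)=F(x)+F^*(y)-x\cdot y\ge0,\qquad S_x=\{y:\gamma_x(y)\le b\}.$$
Each slope $y\in S_x$ gives an affine minorant $x'\mapsto x'\cdot y-F^*(y)$ of $F$ with error at most $b$ at $x$. We look for a small set of slopes that meets $S_x$ for every $x$ in a fine net.

The set $S_x$ is closed and convex. Since $F(x+u)\le F(x)+C|u|+|u|^2/2$, all the $S_x$ lie in one ball $\mathbb B$ of constant radius. Fix $y_0\in\partial F(x)$. Strong convexity gives $\gamma_x(y)\le|y-y_0|^2/2$, so $S_x$ contains a ball of radius $\sqrt b$.

Define
$$T_x=\{u:\ |u\cdot(y-y')|\le b/2\text{ for all }y,y'\in S_x\}.$$
This set has three properties.

(i) Every $u\in T_x$ has $|u|\le\sqrt b$, because $S_x$ contains a ball of radius $\sqrt b$.

(ii) $\operatorname{vol}(S_x)\operatorname{vol}(T_x)\gtrsim b^d$. By John's theorem there are a centered ellipsoid $\mathcal E$ and a point $\bar y$ with $\bar y+\mathcal E\subseteq S_x\subseteq\bar y+d\mathcal E$. Then $T_x$ contains $b/(4d)$ times the polar of $\mathcal E$. The product of the volumes of a centered ellipsoid and its polar depends only on $d$.

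(iii) If $u\in T_x$, then $\partial F(x+u)\subseteq S_x$. To see this, let $y_1\in\partial F(x+u)$. It minimizes the convex function $y\mapsto\gamma_x(y)-u\cdot y$. If $y_1\notin S_x$, some $y$ on the segment from $y_0$ to $y_1$ has $\gamma_x(y)=b$. Convexity then gives $b-u\cdot y\le-u\cdot y_0$, which contradicts $u\in T_x$.

Let $E^+$ be the $\sqrt b$-neighborhood of $E$. Its volume is $O(Kb^{d/2})$. Draw a pair of slopes as follows. The first is uniform on $\mathbb B$, and the second is a subgradient of $F$ at a uniform point of $E^+$. By (i)–(iii), the pair meets $S_x$ with probability at least
$$\max\Big\{\frac{\operatorname{vol}S_x}{\operatorname{vol}\mathbb B},\frac{\operatorname{vol}T_x}{\operatorname{vol}E^+}\Big\}\gtrsim\Big(\frac{b^d}{Kb^{d/2}}\Big)^{1/2}=\big(Kb^{-d/2}\big)^{-1/2}.$$

Take a $b$-net of $E$ with $O(b^{-d})$ points. By a union bound, some collection of $C\sqrt{Kb^{-d/2}}\log(1/b)$ pairs meets $S_x$ for every $x$ in the net. The maximum of the corresponding minorants is within $b$ of $F$ on the net. Both functions are uniformly Lipschitz on $[-2,3]^d$, so they are within $Cb$ on $E$.

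The slopes and intercepts are bounded. Rounding them to multiples of $b$ adds error $O(b)$, and each minorant can then be described with $O(\log(1/b))$ bits. Subtracting $|x|^2/2$ gives the cover. ∎

**Lemma 3.** *For $0<b\le1/2$,*
$$\log\mathcal N(\mathcal A_j,Cb)\lesssim b^{-d/2}\min\{1,h/\sqrt b\}^{1/2}\log^2(1/b).$$

*Proof.* Put $r=\sqrt b$. Tile $\mathbb R^d$ by cubes of side $r$, and keep the $O(r^{-d})$ cubes that meet $I$. Write $3R$ for the concentric triple of a cube $R$.

Fix $f\in\mathcal C$. If $h\ge r$, call every cube *rough*. If $h<r$, call a cube rough when it contains some $z\in G_j$ with $|a_j(f)(z)|>b$. We first show that the number of rough cubes is at most
$$K_*=Cr^{-d}\min\{1,h/r\}. \tag{A.5}$$

Only the case $h<r$ needs proof. Let $R$ be rough, with center $x_R$ and with $z$ as above. By (A.4), $\mathsf d_{h\sigma}f(z)>2b$ for some $\sigma$. Hence $\mathsf d_{r\sigma}f(z)>2br/h$.

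Let $\ell$ be an affine function supporting $f$ at $x_R$. The function $f-\ell$ is convex and nonnegative. The cube $3R$ contains $z\pm r\sigma$ and lies in the convex hull of the points $x_R\pm2dr\,e_i$. Therefore
$$\frac{br}h<\max_{3R}(f-\ell)\le\sum_{i=1}^d\mathsf d_{2dr\,e_i}f(x_R).$$
For each $i$, the centers of all the cubes split into $O(r^{1-d})$ progressions with step $2dr\,e_i$. The sum of the right side over all cubes is thus $O(r^{2-d})$. Since $b=r^2$, this proves (A.5).

Now describe $a_j(f)$ in two stages. First list the rough cubes. The logarithm of the number of possible lists is $O(K_*\log(1/b))$. If the list is nonempty, use Lemma 2 to describe $f$ to within $Cb$ on the union of the cubes $3R$ with $R$ rough.

If $z$ lies in a rough cube, all the values of $f$ entering $a_j(f)(z)$ are taken in that union. So this coordinate is known to within $Cb$. Every other coordinate is within $b$ of zero. Since $K_*\lesssim\sqrt{K_*b^{-d/2}}$, the logarithmic size of the cover is $O(\sqrt{K_*b^{-d/2}}\log^2(1/b))$, as claimed. ∎

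*Proof of Result 3.3.* We have $m^{-2/d}\le h\le m^{-1/d}$. For $d\le2$, Lemma 1 already gives
$$\mathcal R_m(\mathcal A_j)\lesssim h^{2-d}\le m^{1-2/d}.$$

Let $d\ge3$, and fix $S\subseteq G_j$ with $|S|\le m$. For $k\in[J]$ take the cover of Lemma 3 with $b=2^{-k}$. After doubling its radius, we may assume that its centers lie in $\mathcal A_j$. Let $a^{(k)}$ be a center nearest to $a$, and put $a^{(0)}=0$. The remainder $a-a^{(J)}$ contributes at most $Cm2^{-J}=Cm^{1-2/d}$ to the signed sum.

An increment $u=a^{(k)}-a^{(k-1)}$ has $\|u\|_\infty\lesssim b$. By Lemma 1 it also has $\|u\|_1\lesssim h^{2-d}$. Hence
$$\|u\|_{\ell_2(S)}^2\lesssim\min\{mb^2,\ bh^{2-d}\}.$$
By the maximal inequality for finitely many Rademacher sums, step $k$ contributes at most $C\sqrt{\Xi}\,\log m$, where
$$\Xi=\Big(1+b^{-d/2}\min\{1,h/\sqrt b\}^{1/2}\Big)\min\{mb^2,\ bh^{2-d}\}.$$

If $d\ge4$, then $\Xi\le2mb^{2-d/2}\le2m^{2-4/d}$, because $b\ge m^{-2/d}$.

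If $d=3$, we bound the last minimum by a weighted geometric mean in the second term:
$$\Xi\le\frac1h+b^{-7/4}h^{1/2}\,(mb^2)^{3/4}(b/h)^{1/4}=\frac1h+m^{3/4}h^{1/4}\le2m^{2/3}.$$

In both cases $\sqrt\Xi\lesssim m^{1-2/d}$. Summing over the $J\lesssim\log m$ steps completes the proof. ∎

## B Proofs of Theorems 1, 2, 3 and 4

### B.1 Theorem 1

The number of counters is $|G_{j_0}|+9mLj_0\lesssim m\log^2m$.

The measure $P^\circ$ is a candidate in the minimization that defines $\tilde P$, and $\Delta(P,P^\circ)\le dm^{-2/d}$. By (3.1),
$$\Delta(\tilde P,P)\le dm^{-2/d}+2\sum_{j=j_0+1}^J\sup_{a\in\mathcal A_j}|\langle a,\hat p_j-p_j\rangle|.$$
On the event that no level fails, Results 3.2 and 3.3 bound the expectation of each summand by $Cm^{-2/d}\log^4m$. Some level fails with probability at most $j_0m^{-16}$, and $\Delta\le d$ always. This proves the bound on $\Delta$. Result 3.1 and Jensen's inequality then give
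$$\mathbb E\,D_v(\tilde P,P)\le\mathbb E\,\Delta_v(\tilde P,P)\lesssim m^{-s/d}\log^5m. \tag{B.1}$$

The coordinates of $m^2\Phi(x)$ are integers of magnitude at most $m^{22}$. So the counters for $n$ points need $O(\log(mn))$ bits each.

For the seed we use the generator of Nisan (1992), following Indyk (2006). For $R\ge2$ and $S\ge\log_2R$, it expands $O(S\log R)$ random bits into $R$ blocks of $S$ bits. Each block is computable from the seed in polynomial time and $O(S)$ workspace. For any machine with at most $2^S$ states that reads the blocks once in order, the acceptance probability is within $2^{-S}$ of its value on uniform blocks.

Fix the data. Assign one block to each pair $(j,z)$, containing all the random variables attached to it. Consider a machine that has the vectors $p_j$ built in and reads the blocks twice.

- The first pass computes the counters.
- The second pass finds the $Z_k$ and records the members of each $H$ with their buckets $\eta'$ and signs $\xi$. It stops recording and marks the level as failed if $|H|>2m$.

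This machine uses $S=O(m\log^2m\log(mn))$ bits, and its final state determines $\tilde P$.

Fix a possible state after each pass. The event that these two states occur is recognized in one pass with $2S$ bits, by running the passes side by side and starting the second from the first prescribed state. Use the generator with parameter $3S$, and sum the errors over the $2^{2S}$ pairs of states. The law of $\tilde P$ changes by at most $2^{-S}$ in total variation. We may take $S\ge m$ and the losses are bounded, so the error bounds persist. ∎

### B.2 Theorem 2

**Part (a).** Result 3.1 and Dudley's entropy bound give
$$\mathbb E\,\Delta_v(\hat P_n,P_0)\lesssim\inf_{0<t\le1}\Big\{t+n^{-1/2}\int_t^Cu^{-d/(2s)}\,du\Big\}\lesssim r_n. \tag{B.2}$$
Add (B.1), applied conditionally on the data.

**Part (b).** If $P_0=(1-t)\delta_0+t\delta_{e_1}$, then $W_v^v(P_0,\delta_0)=t$. The minimax risk for a Bernoulli parameter gives the term $n^{-1/2}$.

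For the other terms, choose $2k^d$ points in $[1/4,3/4]^d$ at mutual distance at least $c/k$, and group them in pairs. For $\sigma\in\{0,1\}^{k^d}$, let $P_\sigma$ put mass $k^{-d}$ on the point of each pair selected by $\sigma$. With $\operatorname{Ham}$ denoting Hamming distance,
$$W_1(P_\sigma,P_{\sigma'})\ge ck^{-d-1}\operatorname{Ham}(\sigma,\sigma').$$

First take the least $k$ with $k^d\ge8(B+1)$. The Varshamov–Gilbert bound gives $2^{B+1}$ vectors at mutual Hamming distance at least $k^d/8$. For each value of the shared randomness, the estimator has at most $2^B$ possible outputs. At least half of the corresponding $P_\sigma$ are at $W_1$ distance $\gtrsim1/k$ from all those outputs. Thus the average $W_1$ risk is $\gtrsim B^{-1/d}$.

Next take the least $k$ with $k^d\ge2n$, and let $\sigma$ be uniform. Form $\sigma'$ by redrawing the coordinates whose pairs contain no observation. The joint law of $\sigma'$ and the data equals that of $\sigma$ and the data. Also $\mathbb E\operatorname{Ham}(\sigma,\sigma')\ge k^d/4$. The triangle inequality gives
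$$2\,\mathbb E\,W_1(\check P,P_\sigma)\ge\mathbb E\,W_1(P_\sigma,P_{\sigma'})\gtrsim n^{-1/d}.$$

Part 4 of Result 3.1 and Jensen's inequality convert both bounds into the stated bounds on $D_v$. ∎

### B.3 Theorem 3

By Result 3.1, $D_2\asymp\Delta$, so we work with $\Delta$.

**Part (a).** Some bin has volume at least $1/K$. Put $t=K^{-1/d}/(2r+4)$. For some $i$, this bin contains $r+2$ points whose $i$-th coordinates differ pairwise by at least $t$. Otherwise each coordinate projection could be covered by intervals of total length $2t(r+1)<K^{-1/d}$, which is impossible.

Some nonzero signed measure on these points annihilates the $r+1$ statistics of the bin. After scaling, it equals $P-P'$ for mutually singular probability measures $P,P'$. They satisfy $P\Psi=P'\Psi$.

One of the points, with $i$-th coordinate $u$, has $P$-mass at least $1/(r+1)$. The function
$$\tfrac12|x_i-u-t|+\tfrac12|x_i-u+t|-|x_i-u|$$
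equals $t$ at that point and vanishes at the others. Hence $2\Delta(P,P')\ge t/(r+1)$.

**Part (b), lower bound.** For a unit vector $w$ and $t\in I$, put
$$g_w(x)=|w\cdot x|e^{-\pi|x|^2},\qquad F(x)=\sum_{k\in\mathbb Z^d}g_w(x-t-k).$$
The distributional Hessian of $g_w$ is a positive semidefinite measure plus a function bounded by $Ce^{-|x|^2}$. So $F+C|x|^2$ is convex and uniformly Lipschitz on $I$. It follows that $|PF-P'F|\lesssim\Delta(P,P')$.

Let $\psi(u)=|u|e^{-\pi u^2}$. The Fourier coefficient of $F$ at $k\in\mathbb Z^d$ is
$$e^{-2\pi ik\cdot t}\,\hat\psi(w\cdot k)\,e^{-\pi(|k|^2-(w\cdot k)^2)}.$$
Since $\psi''$ is $2\delta_0$ plus an integrable function, $|\hat\psi(u)|\asymp u^{-2}$ for large $|u|$.

Draw $w$ and $t$ independently and uniformly. With probability $\gtrsim|k|^{1-d}$, the component of $k$ orthogonal to $w$ has length at most one. The mean squared modulus $\lambda_k$ of the coefficient therefore satisfies $\lambda_k\gtrsim|k|^{-d-3}$ for $|k|\ge C$.

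Let $\mathsf P$ be the orthogonal projection in $L^2(I)$ onto the span of $1$ and the coordinates of $\Psi$. Write $\chi_k(x)=e^{2\pi ik\cdot x}$. Averaging over $t$ removes cross terms, so
$$\mathbb E\|F-\mathsf PF\|_2^2=\sum_k\lambda_k\big(1-\|\mathsf P\chi_k\|_2^2\big),\qquad\sum_k\|\mathsf P\chi_k\|_2^2\le N+1.$$
Keep only $2(N+1)$ frequencies with $C\le|k|\lesssim N^{1/d}$. This shows that the expectation is $\gtrsim N^{-3/d}$.

Fix $F$ for which $u=F-\mathsf PF$ has $\|u\|_2\gtrsim N^{-3/(2d)}$. Let $P$ and $P'$ have densities $2u_+/\|u\|_1$ and $2u_-/\|u\|_1$. They are probability measures with $P\Psi=P'\Psi$, and
$$PF-P'F=2\|u\|_2^2/\|u\|_1\ge2\|u\|_2.$$

**Part (b), upper bound.** The theorem of Kashin (1977) and Garnaev and Gluskin (1984) provides, for $M\ge m$, an $m\times M$ matrix whose kernel vectors satisfy
$$\|u\|_2\le C\sqrt{\log(eM/m)/m}\,\|u\|_1.$$
Store $p_{j_0}$, together with the image of each finer $p_j$ under such a matrix. This uses $O(m\log m)$ coordinates.

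Two measures with the same summary have $\|p_j-p'_j\|_2\lesssim\sqrt{\log m/m}$. For $d\le3$, Lemma 1 gives
$$\|a_j(f)\|_2^2\lesssim2^{-j(3-d)}\le m^{1-3/d}.$$
By (3.1), and including the rounding error, $\Delta(P,P')\lesssim m^{-3/(2d)}\log^{3/2}m$. Take $m\asymp N/\log N$. Bounded $N$ is covered by the constant. ∎

### B.4 Theorem 4

**Lemma 4.** *Let $X\sim\mathrm{DP}(M\pi)$, where $\pi$ is a probability measure and $M\ge1$. Let $\mathcal G$ be a uniformly bounded class with $\log\mathcal N(\mathcal G,t)\lesssim t^{-a}$ for $t\le1$, where $0<a<2$. If $0<r\le1$ and $\pi g^2\lesssim r^2$ for all $g\in\mathcal G$, then*
$$\mathbb E\sup_{g\in\mathcal G}|Xg-\pi g|\lesssim r^{1-a/2}M^{-1/2}+r^{-a}M^{-1}.$$
*The constant depends only on $a$ and on the constants in the hypotheses.*

*Proof.* Write $X$ as a gamma process $\Gamma$ with shape measure $M\pi$, divided by its total mass. That mass has mean $M$ and is independent of $X$. If $\pi g=0$ and $|\lambda|\|g\|_\infty\le1/2$, Jensen's inequality gives
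$$\mathbb Ee^{\lambda MXg}\le\mathbb Ee^{\lambda\Gamma g}=e^{-M\pi\log(1-\lambda g)}\le e^{M\lambda^2\pi g^2}.$$
Consider at most $e^T$ functions, with $T\ge1$, that are bounded by $b$ and have second moments at most $\sigma^2$. The last display bounds their expected maximal deviation by $C(\sigma\sqrt{T/M}+bT/M)$.

The lemma is trivial if $r^{-a}>M$. Otherwise chain over the radii $t=r,r/2,\dots$, stopping at $t\asymp M^{-1/a}$. The first net contributes the stated bound. The increments at radius $t$ contribute $O(t^{1-a/2}M^{-1/2})$, and these terms sum geometrically. The remainder is $O(M^{-1/a})$, and $M^{-1/a}\le r^{1-a/2}M^{-1/2}$. ∎

*Proof of Theorem 4.* Put $a=d/s<2$ and $M=n+\alpha(I)$. By (B.1) and the choice of $m$,
$$\mathbb E\,\Delta_v(\tilde P_n,\hat P_n)=o(n^{-1/2})$$
uniformly in $P_0$.

Condition on the data and $\Phi$. Let $\gamma$ be a $W_1$-optimal coupling of $\hat P_n$ and $\tilde P_n$. Let $\bar\alpha$ be the image of $\alpha$ on the diagonal of $I\times I$, and put $\pi=(\bar\alpha+n\gamma)/M$. Draw $X\sim\mathrm{DP}(M\pi)$. Its two marginals $P$ and $P'$ have laws $\Pi_n$ and $\tilde\Pi_n$.

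For $f\in\mathcal F_v$ let $g_f(x,x')=f(x)-f(x')$. Then
$$Pf-P'f=Xg_f,\qquad|\pi g_f|\le\Delta_v(\tilde P_n,\hat P_n),\qquad\pi g_f^2\lesssim W_1(\tilde P_n,\hat P_n).$$
Apply Lemma 4 with
$$r=\min\big\{1,\ \max\{W_1(\tilde P_n,\hat P_n)^{1/2},\,M^{-1/4}\}\big\}.$$
Taking expectations gives
$$\mathbb E\,\Delta_v(P,P')\le o(n^{-1/2})+Cn^{-1/2}\,\mathbb E\,r^{1-a/2}+Cn^{a/4-1}.$$
Since $W_1^v\le\Delta_v$, we have $\mathbb E\,r^{1-a/2}\to0$ uniformly in $P_0$. As $a<2$, the right side is $o(n^{-1/2})$. This proves the first claim.

Next apply Lemma 4 to $\mathcal F_v$ with $r=1$. It gives $\mathbb E\,\Delta_v(P,\hat P_n)\lesssim n^{-1/2}+\alpha(I)/n$. Together with (B.2) and the first claim, this shows that $\sqrt n\,\mathbb E\,D_v(P',P_0)$ is bounded uniformly in $n$ and $P_0$. Markov's inequality gives the second claim. ∎
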